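# Optimal Differentiation at a Point from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random function $f$ is observed $n$ times with uncorrelated noise, and $f^{(k)}(t)$ is estimated linearly. We assume that $1\le k\le r$, that $r\ge2$, and that $f$ behaves locally like the $r$-fold integrated Brownian motion. We express the asymptotic constant of the minimal errors by a Landau constant and characterize all asymptotically optimal designs. After rescaling they converge to one discrete measure, whose positive atoms are $x_j=a\lambda_r^{\,j}+O(1)$, $j\in\mathbb N$, with an explicit algebraic number $\lambda_r>1$. Hence no formula with a bounded number of nodes is asymptotically optimal. For the integrated Brownian motion itself, with bounded noise level and interior $t$, every exactly optimal design has $2\ln n/((2r+1)\ln\lambda_r)+O(1)$ distinct points. The proofs rest on a description of the extremal function in the Landau inequality for $u^{(k)}(0)$, $\|u\|_\infty$, and $\|u^{(r+1)}\|_2$ on the line and on the half-line.

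## 1. INTRODUCTION

We may take $n$ noisy measurements of a function in order to estimate one of its derivatives at one point. Where should they be taken, and how often should each be repeated? Is some fixed difference formula, with a suitable step size, best for large $n$?

We use the model of Ritter [12]. Let $f$ be a measurable random function on $[0,1]$ with zero mean and covariance kernel $R$, which has $r$ continuous derivatives in mean square sense. The data are $f(t_i)+\varepsilon_i$. The $\varepsilon_i$ are centered, have known variance $\sigma^2>0$, and are uncorrelated with each other and with $f$. The points $t_1,\dots,t_n\in[0,1]$, which may coincide, form the design. For fixed $k$ and $t$ the minimal error is

$$e_n=\inf_{t_i,\,g_i}\Big(E\Big(f^{(k)}(t)-\sum_{i=1}^n g_i\,(f(t_i)+\varepsilon_i)\Big)^2\Big)^{1/2}.$$

Put $q=\sigma/\sqrt n$ and $\beta=k/(r+1/2)$. If the reproducing kernel Hilbert space $H(R)$ is $W_2^{r+1}([0,1])$, then $e_n$ is of order $q^{1-\beta}$ for $q\le1$ and $n>r$. Repeated observation at $r+1$ points attains this order [12, Theorem 1]. The constant and the optimal designs are left open there.

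We settle both questions for $r\ge2$ and $1\le k\le r$, under conditions (A) and (B) of Section 2, which are of Sacks–Ylvisaker type. Let $I=\mathbb R$ if $0<t<1$, and $I=[0,\infty)$ if $t\in\{0,1\}$. Let $K$ be the best constant in the Landau inequality

$$|u^{(k)}(0)|\le K\,\|u\|_{L_\infty(I)}^{1-\beta}\,\|u^{(r+1)}\|_{L_2(I)}^{\beta}.\tag{1}$$

Then, as $n\to\infty$ and $q\to0$,

$$e_n\sim K\,\big(\beta^\beta(1-\beta)^{1-\beta}\big)^{1/2}\,q^{1-\beta}.\tag{2}$$

A sequence of designs attains (2) if and only if, after rescaling, it converges to a certain measure on the alternation points of the extremal function in (1).

Our main task is to describe this function. It is an equioscillating spline with infinitely many knots. Up to a bounded error the knots form a geometric progression. Its ratio $\lambda_r$ is the smallest root in $(1,\infty)$ of

$$\sum_{i=0}^{2r}\binom{2r}{i}\frac{(-1)^i}{1+\lambda^{i+1}}=0,\tag{3}$$

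and so it depends neither on $k$ nor on $I$. The share of the observations spent at the $j$th knot is of order $\lambda_r^{-(2r+1)j}$. We deduce the exact order of the loss caused by using only $p$ distinct points. For the integrated Brownian motion with bounded noise level we also find, up to a bounded term, the number of distinct points in every exactly optimal design.

Inequality (1) with highest derivative of order two or three is treated by Arestov [1]. For arbitrary order, solutions are known when both norms on the right are sup-norms, by Kolmogorov on the line and by Schoenberg and Cavaretta [14] on the half-line; see Pinkus [11] for an interval. They are also known when both are $L_2$-norms, by Taikov, Gabushin, and Kalyabin [7]. See [8] for a survey. To our knowledge the extremal function in the mixed case (1) has not been described for general $r$.

Several ingredients are classical. For the existence of extremals and the duality with differentiation formulas see [2, 6]. The relation between optimal designs and uniform approximation goes back to Elfving [4], and Spruill [15] used equioscillating splines for extrapolation designs on a bounded interval. The rescaling is in the spirit of Donoho and Low [3]. Our count of sign changes is the Budan–Fourier count, in the cyclic form used by Mallet-Paret and Smith [9]. Splines with geometric knots occur in Micchelli [10], and self-similar extremals in Fuller's control problem [5].

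## 2. FIXED DESIGNS AND THE LANDAU PROBLEM

Throughout, $r\ge2$, $1\le k\le r$, and $m=r+1$. We put $\kappa=2$ if $0<t<1$ and $\kappa=1$ otherwise. The case $t=1$ is reduced to $t=0$ by reflection. The letters $\gamma,\gamma_i$ denote positive constants whose values may change. We assume the following.

**(A)** $R^{(r,r)}$ is continuous, and $R^{(r,r)}(s,s')+\frac12|s-s'|$ has a weak mixed derivative $\rho\in L_2([0,1]^2)$.

**(B)** $H(R)$ contains every $u\in W_2^m([0,1])$ that vanishes outside some fixed neighborhood of $t$.

EXAMPLE 1. For the $r$-fold integrated Brownian motion, $H(R)$ consists of all $u\in W_2^m([0,1])$ with $u(0)=\dots=u^{(r)}(0)=0$, and $\|u\|_R=\|u^{(m)}\|_2$. Thus (A) and (B) hold for $0<t\le1$.

More generally, (A) follows from the Sacks–Ylvisaker conditions with jump height one. Any other constant height is reduced to one by scaling $f$ and the noise. Condition (B) holds for all $t$ if $H(R)=W_2^m([0,1])$. It holds for interior $t$ under the Sacks–Ylvisaker conditions together with $R^{(r,i)}(\cdot,0)=0$ for $i<r$; see [13] and [12, Remark 4].

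LEMMA 1. *Let $\delta\to0$.*

(i) *If $u\in W_2^m(I)$ has compact support, then $\delta^{2m-1}\|u((\cdot-t)/\delta)\|_R^2\to\|u^{(m)}\|_2^2$.*

(ii) *Let $\ell_\delta(u)$ be linear combinations of $u^{(k)}(0)$ and of values of $u$ in a fixed compact interval of $I$ that contains $0$. Suppose that $\ell_\delta(u)=\int g_\delta\,u^{(m)}$, where $g_\delta$ is supported in this interval and $g_\delta\to g$ in $L_2$. Then $\delta^{1-2m}E\,\ell_\delta(f(t+\delta\,\cdot))^2\to\|g\|_2^2$.*

*Proof.* For $\phi\in C_c^\infty(0,1)$ put $B(\phi)=-\int\phi' f^{(r)}$. By (A),

$$EB(\phi)^2=\|\phi\|_2^2+\iint\rho(s,s')\phi(s)\phi(s')\,ds\,ds'.$$

So $B$ extends to $L_2$, and $B(1_{[0,s]})=f^{(r)}(s)-f^{(r)}(0)$. Equip $W_2^m([0,1])$ with the norm $\|v\|^2=\sum_{i\le r}v^{(i)}(0)^2+\|v^{(m)}\|_2^2$, and put

$$\Xi(v)=\sum_{i\le r}v^{(i)}(0)f^{(i)}(0)+B(v^{(m)}).$$

By Taylor's formula, $\Xi(v)=f^{(i)}(s)$ if $v$ represents the functional $u\mapsto u^{(i)}(s)$, $i\le r$. Moreover $E\,\Xi(v)^2=\langle\Gamma v,v\rangle$, where $\Gamma-\mathrm{Id}$ is compact. Hence $H(R)$ is the closed range of $\Gamma$, with $\|\Gamma v\|_R^2=\langle\Gamma v,v\rangle$. Thus $\|u\|_R^2-\|u^{(m)}\|_2^2$ is a compact quadratic form on $H(R)$.

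The functions $\delta^{m-1/2}u((\cdot-t)/\delta)$ tend weakly to zero in $W_2^m$, and they lie in $H(R)$ for small $\delta$ by (B). This gives (i). The quantity in (ii) is $EB(\phi_\delta)^2$ with $\phi_\delta=\delta^{-1/2}g_\delta((\cdot-t)/\delta)$, and $\phi_\delta$ tends weakly to zero in $L_2$. ∎

Let $\mathcal W$ be the space of bounded functions on $I$ with $u^{(m)}\in L_2(I)$. Fix $\eta\in C_c^\infty(-1,1)$ with $0\le\eta\le1$ and $\eta=1$ on $[-1/2,1/2]$, and put $\eta_T=\eta(\cdot/T)$. Leibniz' rule and the usual estimate for intermediate derivatives give

$$\|((1-\eta_T)u)^{(m)}\|_2\le\gamma\big(\|u^{(m)}\|_{L_2(|x|\ge T/2)}+T^{1/2-m}\|u\|_\infty\big).\tag{4}$$

We normalize the Landau problem as follows:

$$2u^{(k)}(0)-\|u^{(m)}\|_2^2\to\max\qquad\text{on }\{u\in\mathcal W:\|u\|_\infty\le1\}.\tag{5}$$

PROPOSITION 1 (cf. [2, 6]). *Problem (5) has a nonconstant solution $h$, and any two solutions differ by a constant. If $I=\mathbb R$, we may take $h(-x)=(-1)^kh(x)$. There is a finite signed measure $\mu$ on $I$ with $h\mu=|\mu|$ and*

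$$u^{(k)}(0)=\int u\,d\mu+\int_I h^{(m)}u^{(m)},\qquad u\in\mathcal W.\tag{6}$$

*Put $M=|\mu|(I)$, $A=\|h^{(m)}\|_2^2$, and $V=A+M$. Then $h^{(k)}(0)=V$, $A=\beta V$, and $K=VA^{-\beta/2}$. The nonconstant extremals in (1) are the nonzero multiples of dilations of the solutions of (5).*

*Proof.* A maximizing sequence is bounded in $W_2^m$ on every compact interval, so a solution exists by weak compactness. The maximum is positive. By strict concavity $h^{(m)}$ is unique, and bounded polynomials are constant. The parity is obtained by averaging.

For test functions $u$ put $\mu(u)=u^{(k)}(0)-\int_I h^{(m)}u^{(m)}$. Variation of $h$ shows that $\mu\ge0$ on $\{h>-1\}$ and $\mu\le0$ on $\{h<1\}$. So $\mu$ is a measure with $h\mu=|\mu|$. Taking $u=\eta_Th$ and using (4), we get $M<\infty$. Then (6) follows by the same cutoff, and $u=h$ yields $h^{(k)}(0)=V$.

The function $c\mapsto2c^kV-c^{2m-1}A$ is maximal at $c=1$, whence $A=\beta V$. In particular $M>0$ and $\|h\|_\infty=1$. Finally, a factor and a dilation normalize any nonconstant $u\in\mathcal W$ to $\|u\|_\infty=1$, $\|u^{(m)}\|_2^2=A$, and $u^{(k)}(0)\ge0$. Then $u^{(k)}(0)\le V$, with equality exactly for the solutions of (5). ∎

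We rescale designs by

$$\delta=(Mq^2)^{1/(2m-1)},\qquad y_i=(t_i-t)/\delta.$$

The empirical distribution $\xi$ of $y_1,\dots,y_n$ is called the rescaled design. An error $e$ is normalized to $\mathcal E=\delta^{2k+1-2m}e^2$. By Proposition 1, (2) says that the normalized minimal errors tend to $V$.

For a fixed design, the squared error with the best coefficients is

$$\max_{u\in H(R)}\Big(2u^{(k)}(t)-\|u\|_R^2-\sigma^{-2}\sum_{i=1}^n u(t_i)^2\Big);$$

this is equivalent to [12, Eq. (9)]. Substituting $\delta^{2m-1-k}u((\cdot-t)/\delta)$ for $u$, we obtain

$$\mathcal E(\xi)=\max_u\Big(2u^{(k)}(0)-\delta^{2m-1}\|u((\cdot-t)/\delta)\|_R^2-M\int u^2\,d\xi\Big).\tag{7}$$

## 3. THE EXTREMAL SPLINE

A spline is here a $C^{2m-2}$ function that is piecewise polynomial of degree at most $2m-1$, with locally finitely many knots. A knot is a point where the $(2m-1)$th derivative has a nonzero jump.

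Let $u^{(2m)}$ be a measure, and take $u^{(2m-1)}$ right-continuous. Let $Z_0(u,x)$ be the number of sign changes in

$$u(x),\ u'(x),\ \dots,\ u^{(2m-1)}(x),$$

zeros being discarded. Let $Z_1(u,x)$ be the same count without the first entry.

We use the Budan–Fourier theorem in the following form. For a polynomial $P\ne0$ of degree less than $2m$, the function $Z_0(P,\cdot)$ is right-continuous and nonincreasing. It drops by at least $l$ at a zero of order $l$, and by at least $2$ at a positive strict local minimum of $|P|$. The same applies to $Z_1$ and $P'$.

Given $\tau\in\{-1,1\}$, we call $u$ *$\tau$-admissible* if $\tau u\,u^{(2m)}\ge0$ and if $u^{(2m)}$ vanishes in a punctured neighborhood of each zero of $u$. For splines the second condition is automatic. Let $N(u,x)$ be the least integer $N\ge Z_0(u,x)$ with $(-1)^N=\tau$. Note that

$$(-1)^{Z_1(u,x)+1}=\tau\quad\Longrightarrow\quad N(u,x)=Z_1(u,x)+1.\tag{8}$$

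Let $u$ and $v$ be splines bounded by one in modulus, with $\tau u\,u^{(2m)}=|u^{(2m)}|$ and $\tau v\,v^{(2m)}=|v^{(2m)}|$. Then

$$\tau(u-v)(u-v)^{(2m)}\ge0,\tag{9}$$

so their difference is $\tau$-admissible.

LEMMA 2. *If $u$ is $\tau$-admissible on $[a,b)$, then $N(u,\cdot)$ is nonincreasing there.*

*Proof.* It suffices to show, for each $x$, that $N(u,\cdot)=N(u,x)$ just to the right of $x$ and $N(u,\cdot)\ge N(u,x)$ just to the left.

Let $u(x)=0$. On the right, the Budan–Fourier theorem applies. Let $P$ be the polynomial piece on the left. If $P=0$, then $Z_0(u,x)=0$. Otherwise $Z_0(P,\cdot)$ drops by at least one at $x$, and a jump of the last entry adds at most one.

Let $u(x)\ne0$. Near $x$, $N$ is the number of sign changes in $u,u',\dots,u^{(2m-1)},\tau u$, and the measure $u^{(2m)}$ has the sign of the last entry. By integration, an entry that vanishes at $x$ has, just to the right, weakly the sign of the next entry that does not vanish at $x$. So the count is unchanged there. Just to the left, the count is at least that of the vector of left limits. A jump at $x$ moves $u^{(2m-1)}$ towards the sign of $\tau u(x)$, which cannot increase the count. ∎

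Boundedness at infinity gives an estimate in the other direction.

LEMMA 3. *Let $\tau=(-1)^{m+1}$. Let $u$ be a bounded $\tau$-admissible spline on $[x,\infty)$ such that $u^{(m)}\in L_2$ and $u^{(2m)}$ is a finite measure. If $u^{(2m-1)}$ does not vanish identically, then $N(u,x)\ge m+1$.*

*Proof.* By Lemma 2 we may move $x$ to the right. So assume that $x$ is not a knot and that $u(x),\dots,u^{(2m-1)}(x)$ are all nonzero.

Let $c_i$ be the mass of $\tau u^{(2m)}$ at the knot $s_i>x$. Let $Y$ be the set of knots where $u$ vanishes, and put $b_i=c_i/u(s_i)>0$ at the other knots. On functions that vanish on $Y$ consider the quadratic form

$$Q(v)=\int_x^\infty (v^{(m)})^2+\sum_{s_i\notin Y} b_i\,v(s_i)^2.$$

We have $Q(u)<\infty$, and $Q(u-\eta_Tu)\to0$ by (4). Integration by parts gives $Q(u,v)=0$ if $v$ has compact support and $v(x)=\dots=v^{(m-1)}(x)=0$.

For large $T$, let $u_T$ minimize $Q$ among the functions in $W_2^m$ that vanish on $Y\cup[T,\infty)$ and agree with $u$ at $x$ up to order $m-1$. Then $Q(u_T)\le Q(\eta_Tu)$ and $Q(u,u_T)=Q(u,\eta_Tu)$. Hence $Q(u_T-u)\to0$.

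By the Euler equation, $u_T$ is a $\tau$-admissible spline on $[x,T)$ with knots among the $s_i$. Its first polynomial piece converges to that of $u$, so $N(u_T,x)=N(u,x)$ for large $T$. The last nonzero piece of $u_T$ has a zero of order at least $m$ at its right end. Just before that point $Z_0\ge m$, and so $N\ge m+1$ by parity. Apply Lemma 2 to $u_T$. ∎

Next we construct the spline with which $h$ will be compared.

LEMMA 4. *Equation (3) has a smallest root $\lambda=\lambda_r$ in $(1,\infty)$. There is a spline $H$ on $(0,\infty)$ with knots $\lambda^j$, $j\in\mathbb Z$, such that $H(1)=1$ and $H(\lambda x)=-H(x)$. Its derivative vanishes exactly at the knots, $Z_1(H,\cdot)=m$ between the knots, and $(-1)^{m+1}H\,H^{(2m)}=|H^{(2m)}|$.*

*Proof.* For any $\lambda>1$ the polynomial

$$P_\lambda(x)=\sum_{i=0}^{2m-1}\binom{2m-1}{i}\frac{(-x)^i}{1+\lambda^i}$$

satisfies $P_\lambda(x)+P_\lambda(\lambda x)=(1-x)^{2m-1}$. Hence $H_\lambda=P_\lambda$ on $[1,\lambda]$ and $H_\lambda(\lambda x)=-H_\lambda(x)$ define a spline with knots $\lambda^j$. Equation (3) says that $H_\lambda'(1)=0$. Its left side is a nonzero rational function. Let $\lambda_0$ be the smallest root in $(1,\infty)$, or $\lambda_0=\infty$ if there is none.

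The function $H_\lambda^{(2m-1)}$ changes sign exactly at the knots. Suppose that $H_\lambda^{(l+1)}>0$ on $(z,\lambda z)$. Then $H_\lambda^{(l)}$ increases there from $H_\lambda^{(l)}(z)$ to $-\lambda^{-l}H_\lambda^{(l)}(z)$, hence from a negative to a positive value. By downward induction, each $H_\lambda^{(l)}$ with $l\le2m-2$ has exactly one zero in $[1,\lambda)$. This zero lies strictly between two sign changes of $H_\lambda^{(l+1)}$. If $l\ge1$, then $H_\lambda^{(l-1)}H_\lambda^{(l+1)}<0$ at this zero.

Therefore $Z_1(P_\lambda,x)$ is locally constant on the set of $(\lambda,x)$ with $1\le x\le\lambda$ and $P_\lambda'(x)\ne0$. It drops by one at an interior zero of $P_\lambda'$. For $1<\lambda<\lambda_0$ it follows that $\nu=Z_1(P_\lambda,1)$ does not depend on $\lambda$, and that $Z_1(P_\lambda,\cdot)$ takes only the values $\nu$ and $\nu-1$ on $[1,\lambda]$.

The polynomial $p(y)=(\lambda-1)^{1-2m}P_\lambda(1+(\lambda-1)y)$ solves $p(y)+p(\lambda y+1)=-y^{2m-1}$. As $\lambda\to1$, it tends to a multiple of the Euler polynomial of degree $2m-1$. On $(0,1)$ the derivatives of the latter have, up to a common factor, the signs of those of $\cos\pi y$. So its count $Z_1$ is $m-1$, and $\nu\in\{m-1,m\}$.

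For large $\lambda$, however, $P_\lambda^{(l)}(1)$ has the sign $(-1)^l$, so that $Z_1(P_\lambda,1)=2m-2>m$. Thus $\lambda_0<\infty$.

Put $H=H_{\lambda_0}/H_{\lambda_0}(1)$. Then $H'$ vanishes exactly at the knots and $|H|\le1$. Between the knots $Z_1(H,\cdot)$ is a constant $\nu_0\in\{m-2,m-1,m\}$. Since $H'<0$ on $(1,\lambda_0)$, the jump of $H^{(2m-1)}$ at $1$ has the sign $\tau=(-1)^{\nu_0+1}$. Hence $\tau H\,H^{(2m)}=|H^{(2m)}|$. By (8) and Lemma 3, $\nu_0=m-2$ is impossible.

Suppose that $\nu_0=m-1$. Let $G$ be a periodic Euler spline of degree $2m-1$ and sup-norm one. By the same sign argument, $\tau G\,G^{(2m)}=|G^{(2m)}|$. Choose its period and phase so that $D=H-G$ has a double zero at a zero $z$ of $H$. This point is not a knot of $H$ or $G$.

Along a suitable geometric sequence tending to $0$, the derivatives of $H$ of orders $1,\dots,2m-1$ dominate those of $G$. Along a suitable arithmetic sequence tending to $\infty$, those of $G$ dominate those of $H$. At all these points $Z_1(D,\cdot)=m-1$. By (8), (9), and Lemma 2, $N(D,\cdot)=m$ on $(0,\infty)$. But at $z$ either $N$ drops by at least two, or $D$ vanishes nearby and $N\le1$. Hence $\nu_0=m$. ∎

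EXAMPLE 2. For $r=2$, clearing denominators in (3) gives

$$\lambda(\lambda-1)^5(\lambda^2+\lambda+1)(\lambda^4-2\lambda^3-2\lambda+1)=0.$$

Thus $\lambda_2+\lambda_2^{-1}=1+\sqrt3$, and $\lambda_2=2.2966\ldots$.

From now on $\lambda=\lambda_r$, $\Lambda=\lambda^{2r+1}$, and $w_x=\mu(\{x\})$.

THEOREM 1. *Let $r\ge2$, $1\le k\le r$, and $I=\mathbb R$ or $I=[0,\infty)$.*

(a) *The solution $h$ of (5) is unique. On $[0,\infty)$ it is a spline with infinitely many knots $0<x_1<x_2<\cdots$. It is strictly monotone on $[0,x_1]$ and on each $[x_j,x_{j+1}]$, and $h(x_{j+1})=-h(x_j)\in\{-1,1\}$.*

(b) *The support of $\mu$ is $X=\{x:|h(x)|=1\}$, and $h''\ne0$ on $X$. This set consists of the $x_j$, of the $-x_j$ if $I=\mathbb R$, and of $0$ unless $I=\mathbb R$ and $k$ is odd.*

(c) *There are $a,b>0$ such that*

$$x_j=a\lambda^j+O(1),\qquad |w_{x_j}|\sim b\,\Lambda^{-j}.$$

*Moreover, $h(x_j)\,h(x_j\,\cdot)\to H$ in $C^{2r}$ on compact subsets of $(0,\infty)$.*

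*Proof.* Let $\tau=(-1)^{m+1}$, and take $h$ with the parity of $k$ if $I=\mathbb R$. By (6), $\mu=\tau h^{(2m)}$ on $(0,\infty)$. So $h$ is $\tau$-admissible on $[0,\infty)$, where derivatives at $0$ are taken from the right.

*Step 1: The count at the origin.* Integrate by parts in (6) and compare the coefficients of $u^{(i)}(0)$ for $1\le i\le m-1$, $i\ne k$. On the half-line this gives $h^{(2m-1-i)}(0)=0$. On the line it shows that these derivatives are continuous at $0$, as are those of order less than $m$. By parity, $h^{(l)}(0)=0$ whenever $1\le l\le2m-2$, $l-k$ is odd, and $l\ne2m-1-k$.

In both cases $m-2$ of the numbers $h'(0),\dots,h^{(2m-1)}(0)$ are forced to vanish, and $m+1$ remain. Thus $Z_1(h,0)\le m$. By Lemma 2,

$$N(h,x)\le m+1,\qquad x\ge0.\tag{10}$$

*Step 2: There are infinitely many isolated knots.* Let $U\subset[0,\infty)$ be a compact interval on which $h\ne0$. Consider a component of $U\setminus\{|h|=1\}$ with $|h|=1$ at both ends. On it $h$ is a polynomial, and $|h|$ has a positive strict local minimum, where $N$ drops. By (10) there are only finitely many such components. So $U\cap\{|h|=1\}$ is a finite union of points and intervals, and $\mu$ vanishes inside these intervals. Hence $h$ is a spline on $[0,\infty)$.

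Since $h$ is bounded and nonconstant, it has a positive knot. Suppose that there is a last one, $z$, say with $h(z)=1$. Then $h=1$ on $[z,\infty)$, and $h(x)=1-c(z-x)^{2m-1}$ with $c>0$ just to the left of $z$. There $Z_0=2m-2$, so (10) forces $m=3$. But the jump of $h^{(2m-1)}$ at $z$ is negative, which forces $\tau=-1$, that is, $m$ even. So there is no last knot.

*Step 3: Equioscillation.* By (10) and Lemma 3, $N(h,\cdot)=m+1$ on $[0,\infty)$. Thus $Z_0\in\{m,m+1\}$, and no piece of $h$ is constant.

Just to the right of a knot, $hh'<0$ and so $Z_1=Z_0-1\le m$. Just to the left of a knot, $hh'>0$ and so $Z_1=Z_0\ge m$. Also $Z_1(h,0)\le m$. By the Budan–Fourier theorem, $Z_1(h,\cdot)=m$ on $[0,\infty)$, and $h'$ has no zero in $(0,x_1)$ or in $(x_j,x_{j+1})$. In particular $h$ attains both values $\pm1$, so no nonzero constant can be added to it. This proves (a).

If $h''(x_j)=0$, then $Z_1$ would drop by at least two at $x_j$ and regain at most one from the jump. So $h''(x_j)\ne0$. Since $Z_1(h,0)=m$, all $m+1$ remaining entries from Step 1 are nonzero. They include $h^{(2m-1)}(0)$. On the half-line, and on the line for even $k$, they include $h''(0)$, and comparing the coefficients of $u(0)$ in (6) gives $w_0\ne0$. On the line for odd $k$ we have $h(0)=0$. This proves (b).

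*Step 4: Comparison with $H$.* By (a) there is an increasing homeomorphism $\varphi:[x_1,\infty)\to[\lambda,\infty)$ with $\varphi(x_j)=\lambda^j$ and $h=\pm H\circ\varphi$, with a fixed sign. Off the knots, $\varphi$ is smooth and $\varphi'>0$.

Let $z>x_1$ not be a knot. Write the tangent of $\varphi$ at $z$ as $x\mapsto s(x-c)$, so that $s>0$ and $c=z-\varphi(z)/\varphi'(z)<z$. Put

$$G(x)=\pm H(s(x-c)),\qquad D=h-G,\qquad x>\max(0,c).$$

By (9), $D$ is $\tau$-admissible. It has a double zero at $z$, which is not a knot of $h$ or $G$.

Fix $x^*\in(0,x_1)$ where $h',\dots,h^{(2m-1)}$ are all nonzero. Self-similarity gives $|G^{(l)}(x)|\le\gamma(x-c)^{-l}$, with $\gamma$ independent of $s$ and $c$. Hence there is $c_0>0$, independent of $z$, such that $c\le-c_0$ implies $Z_1(D,x^*)=Z_1(h,x^*)=m$.

If instead $c\ge0$, choose a point $y^*$ between two knots of $H$ where $H',\dots,H^{(2m-1)}$ are all nonzero. At $x=c+y^*\lambda^{-i}/s$ the corresponding derivatives of $G$ tend to infinity in modulus as $i\to\infty$, while those of $h$ stay bounded. So again $Z_1(D,x)=m$ at some $x<z$.

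In either case, (8) and Lemma 2 give $N(D,\cdot)\le m+1$ just to the left of $z$. Because of the double zero, $N(D,z)\le m-1$; this also holds if $D$ vanishes near $z$. By Lemma 3, $D$ is a polynomial on $[z,\infty)$. It is bounded and $D(z)=0$, so it vanishes there. Then $\varphi$ is affine on $[z,\infty)$.

Thus either $\varphi$ is eventually affine, or $-c_0<c<0$ for every such $z$. In the second case

$$\frac1{z+c_0}<\frac{\varphi'(z)}{\varphi(z)}<\frac1z$$

off the knots. Then $\varphi(z)/z$ decreases and $\varphi(z)/(z+c_0)$ increases, and they have a common positive limit. In both cases $\varphi(x)=x/a+O(1)$ with $a>0$, and so $x_j=a\lambda^j+O(1)$.

It follows that $h(x_j)h(x_jy)=H(y+O(\lambda^{-j}))$, locally uniformly in $y>0$. The knots converge as well, and hence so do the polynomial pieces. In particular $|w_{x_j}|\,x_j^{2m-1}$ tends to the modulus of the jump of $H^{(2m-1)}$ at $1$. This proves (c). ∎

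## 4. MINIMAL ERRORS AND OPTIMAL DESIGNS

By Theorem 1, $|h^{(m)}(x)|\le\gamma(1+|x|)^{-m}$. Moreover, we can fix $0<\alpha\le1/4$ such that the intervals

$$U_x=\{y\in I:|y-x|\le\alpha(1+|x|)\},\qquad x\in X,$$

are disjoint and

$$|h|\ge\tfrac12\ \text{ and }\ |h''|\ge\gamma(1+|x|)^{-2}\ \text{ on }U_x,\qquad |h|\le1-\gamma\ \text{ off }\bigcup_{x\in X}U_x.\tag{11}$$

Our lower bounds use the functional

$$\Psi_\xi(u)=2u^{(k)}(0)-\|u^{(m)}\|_2^2-M\int u^2\,d\xi.$$

For $v\in\mathcal W$, (6) gives

$$\Psi_\xi(h+v)=V+M\Big(1-\int(h+v)^2d\xi\Big)+2\int v\,d\mu-\|v^{(m)}\|_2^2.\tag{12}$$

For $x\in X$ with $|x|=x_j$, take a smooth bump $\psi$ supported in $U_x$, with $\psi(x)=1$ and $\|\psi^{(m)}\|_2^2\le\gamma\Lambda^{-j}$. If $\xi(U_x)=0$ and $v=0$ on $U_x$, then

$$\max_{s\in\mathbb R}\Psi_\xi(h+v+s\psi)-\Psi_\xi(h+v)=\frac{w_x^2}{\|\psi^{(m)}\|_2^2}\ge\gamma\Lambda^{-j}.\tag{13}$$

Our upper bounds use a truncation of (6). Put $X_J=X\cap[-x_J,x_J]$.

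LEMMA 5. *For $J\ge m$ there are numbers $c_x$ and a function $g_J$ supported in $I\cap[-x_J,x_J]$ such that*

$$u^{(k)}(0)=\sum_{x\in X_J}c_x\,u(x)+\int g_J\,u^{(m)}\tag{14}$$

*for all $u$ that are locally in $W_2^m$. We have $c_x=w_x$ if $|x|<x_{J-r}$, and $c_x=O(\Lambda^{-J})$ otherwise. Furthermore, $\|g_J\|_2^2=A+O(\Lambda^{-J})$.*

*Proof.* First let $u$ have compact support. Let $P$ be the polynomial of degree at most $r$ that interpolates $u$ at $x_{J-r},\dots,x_J$. In (6) replace $u(x_j)$ by $P(x_j)$ for all $j>J$, and proceed symmetrically on the negative axis if $I=\mathbb R$. The Lagrange polynomials are $O(\lambda^{(j-J)r})$ at $x_j$. This gives the assertions on $c_x$.

Subtracting the Taylor polynomial of $u$ at $x_{J-r}$, we see that

$$|u(x_j)-P(x_j)|\le\gamma\, x_j^{m-1/2}\|u^{(m)}\|_{L_2([x_{J-r},\infty))}.$$

So (14) holds with $g_J=h^{(m)}+\rho_J$, where $\rho_J$ is supported in $\{|x|\ge x_{J-r}\}$ and $\|\rho_J\|_2=O(\Lambda^{-J/2})$. The norm of $h^{(m)}$ on this set is also $O(\Lambda^{-J/2})$, which gives the estimate for $\|g_J\|_2^2$.

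By (14), $g_J$ is a polynomial on each component of $I\setminus[-x_J,x_J]$. Being in $L_2$, it vanishes there. So the restriction to compact support can be dropped. ∎

Let $e_{n,p}$ be the minimal error among designs with $n$ observations at no more than $p$ distinct points. A sequence of designs is called asymptotically optimal if its errors, with the best coefficients, are $(1+o(1))\,e_n$.

THEOREM 2. *Let $r\ge2$ and $1\le k\le r$, and assume (A) and (B). Let $n\to\infty$, where $\sigma$ may depend on $n$ but $q\to0$.*

(a) *The minimal errors satisfy (2).*

(b) *A sequence of designs is asymptotically optimal if and only if the rescaled designs converge weakly to $|\mu|/M$.*

(c) *There are $\gamma_1,\gamma_2>0$, depending only on $r$, $k$, and $I$, such that for all $p\ge2r+3$,*

$$1+\gamma_1\Lambda^{-p/\kappa}\le\liminf_{n\to\infty}\frac{e_{n,p}}{e_n}\le\limsup_{n\to\infty}\frac{e_{n,p}}{e_n}\le1+\gamma_2\Lambda^{-p/\kappa}.$$

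*Proof.* We begin with the lower bounds. Given rescaled designs $\xi_n$, pass to a subsequence along which $\mathcal E(\xi_n)\to L\in[0,\infty]$ and $\xi_n\to\xi$ vaguely. Then $\xi(I)\le1$. By (7) and Lemma 1(i), $L\ge\Psi_\xi(u)$ for compactly supported $u$. By (4) this extends to all $u\in\mathcal W$.

Taking $v=0$ in (12) gives $L\ge V$. If $L=V$, then $\int h^2d\xi=1$, so $\xi$ is a probability measure on $X$. Moreover the part of (12) that is linear in $v$ vanishes, that is, $\mu=Mh\,\xi$. Hence $\xi=|\mu|/M$.

If every $\xi_n$ has at most $p$ atoms, then so has $\xi$. In that case $\xi(U_x)=0$ for some $x\in X$ with $|x|=x_j$ and $j\le p/\kappa+1$. By (13), $L\ge V+\gamma\Lambda^{-p/\kappa}$.

For the upper bounds fix $J\ge m$. Suppose that the designs contain, for each $x\in X_J$, a group of $n_x$ observations whose rescaled positions tend uniformly to $x$, with $n_x/n\to|w_x|/M$. Replace $u(x)$ in (14) by the mean of $u$ over this group. Since Vandermonde matrices are nonsingular, exactness for polynomials of degree at most $r$ is restored by changing $m$ of the coefficients by $o(1)$. The Peano kernels of the resulting formulas converge to $g_J$ in $L_2$.

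Apply these formulas, multiplied by $\delta^{-k}$, to the data. By Lemma 1(ii), the contribution of $f$ to the normalized error tends to $\|g_J\|_2^2$. The noise contributes $(n/M)\sum_x(c_x+o(1))^2/n_x$. By Lemma 5 and Theorem 1(c),

$$\limsup_{n\to\infty}\mathcal E(\xi_n)\le\|g_J\|_2^2+\sum_{x\in X_J}\frac{c_x^2}{|w_x|}=V+O(\Lambda^{-J}).\tag{15}$$

If $\xi_n\to|\mu|/M$ weakly, such groups exist for every $J$, and so $\mathcal E(\xi_n)\to V$. Such designs exist because $n\to\infty$ and $\delta\to0$. This proves (a) and (b).

For (c) take $J=\lfloor(p-1)/\kappa\rfloor$. Make $\lfloor n|w_x|/M\rfloor$ observations at $t+\delta x$ for each $x\in X_J$, make the remaining ones at $t+\delta x_1$, and apply (15). ∎

*Remark 1.* The methods in this proof depend only on $r$, $k$, $t$, $n$, and $\sigma$, and not otherwise on $R$. If $f$ and the noise are jointly Gaussian, then the conditional mean of $f^{(k)}(t)$ is linear in the data, and its conditional variance depends only on the points. In that case $e_n$ is also minimal among nonlinear methods that choose $n$ points sequentially.

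Theorem 2 shows that the number of distinct points in optimal designs tends to infinity. For the integrated Brownian motion we can determine this number.

THEOREM 3. *Let $f$ be the $r$-fold integrated Brownian motion, where $r\ge2$. Let $1\le k\le r$, $0<t\le1$, and $\sigma_0>0$. Then, uniformly in $0<\sigma\le\sigma_0$ as $n\to\infty$,*

$$e_n=K\big(\beta^\beta(1-\beta)^{1-\beta}\big)^{1/2}q^{1-\beta}\,\big(1+O(1/n)\big).$$

*The infimum $e_n$ is attained, and the number of distinct points in every design that attains it is*

$$\frac{\kappa\,\ln n}{(2r+1)\ln\lambda_r}+O(1).$$

*Proof.* The error depends continuously on $(t_1,\dots,t_n)\in[0,1]^n$, so optimal designs exist. We argue along an arbitrary sequence with $n\to\infty$ and $\sigma\le\sigma_0$. Put $T=\theta n^{1/(2m-1)}$, where $\theta>0$ is so small that the rescaled copy of $[0,1]$ contains $I\cap[-T,T]$. The norm term in (7) is now exactly $\|u^{(m)}\|_2^2$.

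*Step 1: Rounding.* Let $J$ be maximal with $x_J\le T$, so that $\Lambda^J\asymp n$. Make $n_x=\lceil n|w_x|/M\rceil$ observations at each rescaled point $x\in X_J\setminus\{x_1\}$, and make the remaining ones at $x_1$. Apply (14) to the sample means. The normalized error is

$$\|g_J\|_2^2+\frac nM\sum_{x}\frac{c_x^2}{n_x}=\|g_J\|_2^2+2\sum_x|c_x|-M+\frac1{Mn}\sum_x\frac{(n|c_x|-Mn_x)^2}{n_x}.$$

By Lemma 5, the first three terms on the right add up to $V+O(1/n)$. In the last sum, the numerators are bounded for $x\ne x_1$, and $n_x\ge\gamma\Lambda^{J-j}$ for $|x|\le x_j$. The term with $x=x_1$ is $O(J^2/n)$. So this sum is bounded. Hence every optimal rescaled design $\xi$ satisfies

$$\mathcal E(\xi)\le V+O(1/n).\tag{16}$$

*Step 2: Stability.* Let $h_n$ be the maximizer in (7) for $\xi$. Put $u=\eta_Th$ and $D=h_n-u$. By (4), (12), and Theorem 1(c),

$$\Psi_\xi(u)=V+M\int(1-u^2)\,d\xi+O(1/n).\tag{17}$$

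The functional in (7) is quadratic, so

$$\mathcal E(\xi)=\Psi_\xi(u)+\|D^{(m)}\|_2^2+M\int D^2d\xi.$$

Together with (16), this gives $\mathcal E(\xi)=V+O(1/n)$, which is the first assertion. It also gives

$$\|D^{(m)}\|_2^2+\int D^2d\xi+\int(1-u^2)\,d\xi=O(1/n).\tag{18}$$

By Theorem 2(b), the masses $\xi(U_{x_1}),\dots,\xi(U_{x_m})$ are bounded away from zero. So each of these $m$ intervals contains a point where $D=O(n^{-1/2})$. Polynomial interpolation and (18) yield $D^{(i)}(0)=O(n^{-1/2})$ for $i\le r$. Since $m\ge3$, Taylor's formula gives

$$|D(y)|+(1+|y|)^2|D''(y)|\le\gamma\,n^{-1/2}(1+|y|)^{m-1/2},\qquad y\in I\cap[-T,T].\tag{19}$$

*Step 3: Counting.* Put $T'=\theta'n^{1/(2m-1)}$ with a small fixed $\theta'>0$. Let $X'$ be the set of $x\in X$ for which $U_x$ meets $[-T',T']$. By Theorem 1(c),

$$\#X'=\kappa\ln n/\ln\Lambda+O(1).$$

If $\theta'$ is small enough and $n$ is large, the following hold for every $x\in X'$:

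- $u=h$ on $U_x$.
- Neither $h_n$ nor $h_n''$ has a zero in $U_x$, by (11) and (19).
- If $x\ne0$, then $U_x$ contains a design point. Otherwise (13) and (17) would contradict (16).

The last property gives the lower bound on the number of distinct points.

Evaluation at $y$ is a continuously differentiable function of $y$ with values in the dual of $W_2^m$. So we may differentiate (7) with respect to a single design point, and we get

$$\partial\mathcal E/\partial y_i=-(2M/n)\,h_n(y_i)\,h_n'(y_i).$$

This vanishes at every design point in the interior of the rescaled interval. Since $h_n\ne0$ and $h_n'$ is strictly monotone on $U_x$, each $U_x$ with $x\in X'$ contains at most one such point.

Finally apply (18) with $T'$ in place of $T$. It gives

$$\sum_{i=1}^n\big(1-(\eta_{T'}h)(y_i)^2\big)=O(1).$$

By (11), only $O(1)$ observations lie outside the union of the $U_x$ with $x\in X'$. So the number of distinct points is $\#X'+O(1)$. ∎

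*Remark 2.* We have no closed expression for $K$ for general $r$, but $K$ is the geometrically convergent limit of finite-dimensional problems. Consider a formula like (14) with at most $p$ arbitrary nodes, coefficients $c_i$, and Peano kernel $g$. Optimizing over dilations gives

$$K\le\Big(\frac{\sum_i|c_i|}{1-\beta}\Big)^{1-\beta}\Big(\frac{\|g\|_2}{\beta}\Big)^{\beta}.$$

By Lemma 5 and Proposition 1, the infimum of the right side is $K+O(\Lambda^{-p/\kappa})$.

*Remark 3.* The assumption $r\ge2$ cannot be dropped from Theorem 1. For $r=k=1$ on the line, the function $\operatorname{sgn}(x)\,(1-(1-|x|)_+^3)$ is extremal in (1), because its second derivative is a multiple of the Peano kernel of the central difference. The corresponding measure has only two atoms.

*Remark 4.* The results above concern differentiation at a point. They do not determine the asymptotic constants for recovering $f^{(k)}$ in $L_2([0,1])$, which is the second problem considered in [12].
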